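# Prophet Inequalities for Joint Energy Trading and Deadline-Constrained Load Scheduling With Independent Inputs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** An end-user who trades with the grid can lower its bill by storing energy and by making loads wait. We ask what share of a clairvoyant's savings a causal controller can earn with the same battery and the same deadline. The battery is lossless and all distributions are known. Loads are i.i.d., share one deadline, and are independent of prices and renewable generation. All shares hold up to an additive term that does not grow with the horizon. When prices and generation are i.i.d. over time, a dynamic program with three state variables earns at least 1/48, for every capacity, deadline, battery power and sell-back ratio. If the battery can be filled or emptied in one slot, the best causal controller earns at least 1/4, and at least 1/6 when prices and generation are independent over time with changing distributions. If, in addition, the service limit is slack and either the battery does not export or there is no generation, the two shares become 1/2 and 1/3. Both are best possible. For a constant load, the share 1/3 holds under all power limits.

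**INDEX TERMS** Smart grid, energy trading, flexible loads, deadlines, prophet inequality.

## I. INTRODUCTION

A household can move energy through time with a battery or with flexible loads (FLs). When surplus energy sells for less than the purchase price, the two compete for the same renewable supply and must be planned together. Liu *et al.* [1] formulate this joint problem and compare a Lyapunov controller with a solution that knows the future. They state an additive gap of the form $S/V$, where a large $V$ requires a large battery and a long delay. For given equipment, such a gap can exceed everything there is to save.

This article keeps the equipment fixed and asks whether a constant fraction of the clairvoyant's savings can be earned without foresight. A guarantee of this kind is called a prophet inequality.

Such inequalities are known for a single store, but waiting loads differ from a store in several ways. Their capacity is the random demand of the last few slots, and when it shrinks the user must consume at any price. A load that has been served cannot be sold back. The optimal controller must also track the age of every waiting load.

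Under the assumptions of Section III, which include known distributions and i.i.d. loads independent of the market, our contributions are as follows. Each fraction holds up to an additive term independent of the horizon.

- For i.i.d. prices and generation, we obtain the fraction 1/48 under all the physical constraints of [1]. The controller has three state variables however long the deadline is (Theorem 1).
- For a battery that can be filled or emptied in one slot, we obtain 1/4 in an i.i.d. market and 1/6 in an independent, time-varying one. With a slack service limit, and with either no battery export or no generation, we obtain the sharp fractions 1/2 and 1/3. These also hold with no battery (Theorem 2).
- For a constant load and an independent, time-varying market, we obtain the sharp fraction 1/3 under all power limits (Theorem 3).

Section II reviews earlier work, and Sections III and IV give the model and the problem. Section V contains the analysis, Section VI gives examples, and Section VII concludes.

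## II. RELATED WORK

One line of research controls storage and FLs with additive guarantees. Lyapunov methods were applied to delay-tolerant consumers in [2], to joint storage and scheduling in [3], and to two-way trading in [1]. Regret rates for large storage are determined in [4]. The limits of imitating a battery with deferrable demand are studied in [5].

A second line descends from the classical prophet inequality [6]. Correa *et al.* [7] prove the sharp ratio 2 for trading one share at i.i.d. prices. Azar *et al.* [8] prove the sharp ratio 3 for independent prices, given an initial share, and the ratio 2 for i.i.d. prices with transaction costs. Distinct buying and selling offers and larger inventories are treated in [9]–[12]. These are the closest results. In them the capacity is fixed and the trader may always stay idle. In the stationary problem of [13] goods arrive and perish, but nobody is obliged to buy. To our knowledge, no constant fraction was known for a stream of loads that must be served by a deadline and that share a battery or a renewable supply. We claim no novelty for the case without loads.

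**TABLE 1.** Scope of earlier guarantees.

| Reference | Storage | Price spread | Loads with deadlines | Multiplicative guarantee |
|---|---|---|---|---|
| [1] | √ | √ | √ | × |
| [2] | × | × | √ | × |
| [3] | √ | × | √ | × |
| [7] | √ | × | × | √ |
| [8]–[12] | √ | √ | × | √ |
| This article | √ | √ | √ | √ |

Several of our tools are borrowed. The exchange inequality below is a planar form of $M^\natural$-convexity [14], and preservation results of the same kind appear in [15]. Lemma 3 is a lattice argument familiar from inventory theory [16]. Bounding a clairvoyant through a value function is information relaxation [17]. Separate accounting for stock and free capacity in one store appears in [8], [12]. What we add is the four-corner bound for two coupled resources and two ways of removing the ages of the loads from the analysis.

## III. SYSTEM MODEL

In slot $t=1,\dots,N$ the controller observes a price $p_t\in[0,p_{\max}]$, a renewable supply $e_t\ge0$ and a new load $a_t\in[0,a_{\max}]$. It serves an amount $d_t\in[0,d_{\max}]$ and discharges $b_t\in[-b_{\max},b_{\max}]$, where negative values mean charging. We assume $d_{\max}\ge a_{\max}$.

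The *intake* is $y_t=d_t-b_t$. With sell-back ratio $\beta\in[0,1]$, the bill is $c_t(y_t)$, where

$$c_t(y)=p_t(y-e_t)^+-\beta p_t(e_t-y)^+ . \tag{1}$$

This function is convex, nondecreasing and $p_{\max}$-Lipschitz.

Some contracts allow only current generation to be sold. We call this the *export rule* and model it by setting $c_t(y)=+\infty$ for $y<0$. Unless stated otherwise, the results hold with or without it.

Let $q_t$ be the backlog after slot $t$, and let $u_t$ be the empty room in a battery of capacity $B\ge0$. Then

$$q_t=q_{t-1}+a_t-d_t,\qquad u_t=u_{t-1}+b_t,\qquad (q_0,u_0)=(0,B). \tag{2}$$

Loads are served first-in first-out, and $a_t$ must be finished by slot $t+T$, where $T\ge1$. The constraints are therefore

$$0\le u_t\le B,\qquad 0\le q_t\le W_t:=a_{t-T+1}+\dots+a_t . \tag{3}$$

This is the system of [1], with each load indexed by the first slot in which it can be served.

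The loads are i.i.d. The pairs $(p_t,e_t)$ are independent of one another and of the loads, although $p_t$ and $e_t$ may be correlated. We call the market *stationary* if these pairs are also identically distributed. A daily price pattern with independent noise is an example of a nonstationary market. Independence from the loads and knowledge of the distributions are assumptions that [1] does not state.

For $t\le0$ we let $a_t$ be further independent copies of the load. This does not change the feasible schedules, because $q_0=0$, and it gives every $W_t$ the same law.

## IV. PROBLEM FORMULATION

The profit can have either sign, so we measure it against the passive schedule $d_t=a_t$, $b_t=0$. Write $z_t=(q_t,u_t)$ and call $x_t=z_t-z_{t-1}$ the *move*. A move $x=(x^q,x^u)$ is admissible if it lies in $[a_t-d_{\max},a_t]\times[-b_{\max},b_{\max}]$. Its *saving* is

$$g_t(x)=c_t(a_t)-c_t(a_t-x^q-x^u), \tag{4}$$

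and $g_t=-\infty$ for inadmissible moves. Thus $g_t$ is concave and $g_t(0)=0$.

Let $G_N$ be the largest value of $E\sum_t g_t(x_t)$ over causal schedules satisfying (3). Let $G_N^*$ be the same maximum when all inputs are known in advance. Put

$$L=p_{\max}(Ta_{\max}+B).$$

**Problem:** Find a number $C$, independent of the parameters and distributions, such that $G_N^*\le C\,G_N+O(L)$ for every $N$.

The causal controller then earns a fraction $1/C$ of the clairvoyant's long-run savings.

## V. ANALYSIS OF THE VALUE OF FORESIGHT

### A. COST-TO-GO UNDER BACKLOG CAPS

Fix $M\le Ta_{\max}$ and let $Z=[0,M]\times[0,B]$. A *capped problem* requires $z_t\in Z$ and $q_t\le\kappa_t$, where $\kappa_t\in[0,M]$ is a function of the loads up to slot $t$. Its cost-to-go $V_t$ is minus the best expected saving after slot $t$. It equals $+\infty$ outside $Z$. On $Z$ we have $V_N=0$ and

$$V_{t-1}(z)=E\Big[\min_{x:\ q+x^q\le\kappa_t}\{V_t(z+x)-g_t(x)\}\ \Big|\ a_s,\ s<t\Big]. \tag{5}$$

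These functions are lower semicontinuous, so minimizers exist and can be chosen measurably.

For $v\in\mathbb R^2$, let $P(v)$ be the set of $\xi$ for which each of $\xi^q$, $\xi^u$ and $\xi^q+\xi^u$ lies between $0$ and the corresponding quantity for $v$. The *exchange inequality* for a function $f$ is

$$f(z+\xi)+f(z+v-\xi)\le f(z)+f(z+v)\quad\text{for all } z,\ v \text{ and } \xi\in P(v). \tag{6}$$

**Lemma 1:** In a capped problem, for each history of loads, $V_t$ satisfies (6). Moreover, $V_t(0,0)\le V_t(z)\le V_t(0,0)+L$ wherever $V_t(z)$ is finite.

*Proof:* See Appendix A.

We call a cost-to-go a *potential* if it is nonrandom and finite on $Z$.

### B. THE FOUR-CORNER BOUND

Given a potential $\phi$ and a slot $t$, define for $z\in Z$

$$\gamma(z,x)=g_t(x)+\phi(z)-\phi(z+x),\qquad R(z)=\max_x\gamma(z,x).$$

We also restrict this maximum to four families of moves, with $\delta\ge0$:

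- $R^+$ uses $x\ge0$, which defers load and discharges.
- $R^-$ uses $x\le0$, which serves extra load and charges.
- $R^c$ uses the transfers $(\delta,-\delta)$, which charge instead of serving.
- $R^s$ uses the transfers $(-\delta,\delta)$, which serve from the battery.

All four lie between $0$ and $R$. For $W\in[0,M]$, the *corner terms* are

$$C_1=R^+(0,0),\quad C_2(W)=R^-(W,B),\quad C_3=R^c(0,B),\quad C_4(W)=R^s(W,0).$$

**Lemma 2:** For every $z\in[0,W]\times[0,B]$,

$$R(z)\le C_1+C_2(W)+\max\{R^c(z),R^s(z)\}, \tag{7}$$

$$R(z)\le C_1+C_2(W)+C_3+C_4(W), \tag{8}$$

$$R(W,B)\le R(z)+C_2(W)+C_3 . \tag{9}$$

If $e_t=0$, then $C_3$ can be omitted from (8) and (9).

*Proof:* See Appendix B.

Foresight lets the clairvoyant enter each slot in a favorable state. The right side of (8) does not depend on that state.

### C. RESETTING THE AGES OF THE LOADS

The true cost-to-go depends on past loads, so it is not a potential. Take $M=Ta_{\max}$. Let $V_t^r$ be the cost-to-go with $\kappa_s=W_s$ for $s\ge r$ and $\kappa_s=M$ for $s<r$. Define

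$$h_t=V_t^{t+1},\qquad \phi_t=V_t^{t+T}. \tag{10}$$

Then $h_t$ is the true cost-to-go, while $\phi_t$ treats the whole backlog as if it had just arrived. The function $\phi_t$ is nonrandom, since its caps involve only future loads.

Serving at the maximum rate shows that $\phi_t$ is finite on $Z$ and that $h_t$ is finite for $q\le W_t$. Hence $\phi_t$ is a potential. Also $\phi_0(0,B)=-G_N$, so Lemma 1 gives

$$|\phi_0(z)+G_N|\le L\qquad(z\in Z). \tag{11}$$

Write $z'\preceq z$ if $q'\le q$ and $q'+u'\le q+u$.

**Lemma 3:** Let $b_{\max}\ge B$ and $r\le r'$. Then $V_t^r-V_t^{r'}$ is nondecreasing for $\preceq$ on the set where $V_t^r$ is finite.

*Proof:* See Appendix C.

Let $C_{1,t},\dots,C_{4,t}$ be the corner terms of slot $t$ for the potential $\phi_t$ and $W=W_{t-1}$. The next lemma shows that the causal savings pay for each corner.

**Lemma 4:** Let $b_{\max}\ge B$.

(1) For each $i$, $\sum_{t=1}^N E\,C_{i,t}\le G_N+L$.

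(2) If $d_{\max}\ge(T+1)a_{\max}$, then $C_{4,t}=0$.

(3) Under the export rule, or if $T=1$, we have $C_{3,t}=0$.

*Proof:* See Appendix D.

### D. CHECKPOINT ALGORITHM

The proof of Lemma 3 needs a fast battery. For an arbitrary battery we remove the ages differently, by checking a stricter deadline only once per cycle.

**Algorithm 1** Checkpoint Trading and Scheduling

1. Set $w=\lceil T/3\rceil$, $\ell=T+1-w$, $M=wa_{\max}$ and $A_t=a_{t-w+1}+\dots+a_t$.
2. Call the multiples of $\ell$ *checkpoints*. Set $\kappa_t=A_t$ at checkpoints and $\kappa_t=M$ elsewhere.
3. Solve the recursion (5).
4. In each slot, observe $(p_t,e_t,a_t)$ and make a move attaining the minimum in (5).

All deadlines are met. The load $a_s$ is finished by the first checkpoint $t\ge s+w$, and this checkpoint satisfies $t\le s+w+\ell-1=s+T$. Apart from time, the state consists of $q$, $u$ and the part of the next checkpoint sum that has already arrived. Let $G_N^{\rm cp}\le G_N$ denote the expected saving of the algorithm.

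### E. PERFORMANCE ANALYSIS

**Theorem 1:** In a stationary market, for all values of the parameters in Section III,

$$G_N^*\le48\,(G_N^{\rm cp}+L)+3L .$$

**Theorem 2:** Suppose $b_{\max}\ge B$. Set $\chi_s=0$ if $d_{\max}\ge(T+1)a_{\max}$ or $B=0$, and $\chi_s=1$ otherwise. Set $\chi_c=0$ if the export rule applies, or $e_t\equiv0$, or $T=1$, or $B=0$, and $\chi_c=1$ otherwise.

(1) In a stationary market,
$$G_N^*\le(2+\chi_c+\chi_s)(G_N+L)+L .$$

(2) In any market of Section III,
$$G_N^*\le(3+2\chi_c+\chi_s)(G_N+L)+L .$$

Over the instances with $\chi_c=\chi_s=0$, the factors 2 and 3 cannot be lowered.

**Theorem 3:** Suppose that the load is constant. In any market of Section III, and for all $B$, $T$, $b_{\max}$, $d_{\max}$ and $\beta$,

$$G_N^*\le3G_N+2L .$$

The factor 3 cannot be lowered.

*Proof:* See Appendix E for the three upper bounds, and Examples 1 and 2 for sharpness.

Thus, when $\chi_c=\chi_s=0$, the worst-case value of foresight is exactly the same as for one share of a stock [7], [8], despite the random loads and the deadlines.

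## VI. EXAMPLES

In Examples 1–3, take $B=0$, $T=1$, $e_t=0$, $a_{\max}=1$ and $d_{\max}=2$. Each $q_t\in[0,a_t]$ can be chosen freely and saves $q_t(p_t-p_{t+1})$. Up to a bounded term,

$$G_N=\sum_tE\,[a_t(p_t-Ep_{t+1})^+],\qquad G_N^*=\sum_tE\,[a_t(p_t-p_{t+1})^+].$$

The price laws of the first two examples are rescaled from [7] and [8].

**Example 1 (factor 2).** Let $a_t=1$. Let $p_t$ equal 0 or 2 with probability $\varepsilon$ each, and 1 otherwise. Per slot, the causal saving is $\varepsilon$ and the clairvoyant saving is $2\varepsilon(1-\varepsilon)$.

**Example 2 (factor 3).** Let $a_t=1$. In odd slots, $p_t=0$ with probability $\varepsilon$ and $p_t=1$ otherwise. In even slots, $p_t=2-\varepsilon$ with probability $\varepsilon$ and $p_t=1-\varepsilon$ otherwise. Per pair of slots, the causal saving is $\varepsilon$ and the clairvoyant saving is $E|p_1-p_2|\ge3\varepsilon(1-\varepsilon)^2$.

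**Example 3 (the load assumptions are needed).** Let $(a_t,p_t)=(1,1)$ in odd slots, and let it be $(0,0)$ or $(0,2)$ with equal probability in even slots. The causal saving per slot is 0 and the clairvoyant's is 1/4. So Theorem 2(2) fails for every constant if the loads are not identically distributed. If instead $(a_t,p_t)$ is i.i.d. and uniform on these three points, the savings are 0 and 1/9. So independence between loads and prices cannot be dropped either.

**Example 4 (one shadow price is not enough).** For a store, the clairvoyant is commonly bounded by requiring only that the moves have mean zero. With deadlines this bound can be arbitrarily loose.

Take $B=0$, $T=1$, $\beta=0$ and $p_t=e_t=1$. For $n\ge2$, let $a_t=n$ with probability $n^{-2}$ and $a_t=1/2$ otherwise. A large load can reach only one extra unit of renewable supply, so the clairvoyant saves at most $n^{-2}$ per slot in the long run.

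Now defer $n-1$ in each large slot and serve an extra $1/(n+1)$ in each small one. These moves lie in $[-W_{t-1},a_t]$, have mean zero, and save $(n-1)n^{-2}$ per slot. This is why we use nonlinear potentials.

## VII. CONCLUSION

For i.i.d. loads and an independent stationary market, foresight multiplies the long-run savings in the system of [1] by at most an absolute constant. The worst-case factor is exactly 2 for the fast-battery systems with $\chi_c=\chi_s=0$, and exactly 3 for those systems when the market may vary over time.

We do not claim that 48, or the factors of Theorem 2 with $\chi_c+\chi_s>0$, are sharp. We know no instance of our model that exceeds 2 in a stationary market or 3 in a nonstationary one. The combination of a slow battery, random loads and a nonstationary market remains open. Theorem 2 concerns the optimal causal controller, and an efficient controller with the same factors would be of interest.

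## APPENDIX A
## PROOF OF LEMMA 1

We first show that $P(v_1+v_2)\subseteq P(v_1)+P(v_2)$. The right side is a convex polygon, possibly degenerate, whose edges are level lines of the three forms $\xi^q$, $\xi^u$ and $\xi^q+\xi^u$. It therefore consists of all points at which each form lies in its range over the polygon. The polygon contains $0$ and $v_1+v_2$, and the inclusion follows.

Inequality (6) holds for every extended-valued convex function of one of the three forms. It is preserved by sums and expectations. Hence it holds for $-g_t$, and it survives restriction to a rectangle.

By backward induction in (5), it suffices to prove (6) for

$$F(z)=\min_x\{k(x)+f(z+x)\}$$

when $k$ and $f$ satisfy it. Let $x$ and $x'$ be minimizers at $z$ and $z+v$. Put $v_1=x-x'$ and $v_2=v-v_1$, and write $\xi=\xi_1+\xi_2$ with $\xi_i\in P(v_i)$. Use the move $x-\xi_1$ at $z+\xi$, and the move $x'+\xi_1$ at $z+v-\xi$. We have

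$$k(x-\xi_1)+k(x'+\xi_1)\le k(x)+k(x'),$$

$$f(z+x+\xi_2)+f(z+v+x'-\xi_2)\le f(z+x)+f(z+v+x').$$

Adding these gives (6) for $F$.

For the lower bound, start at $(0,0)$ and copy an optimal schedule for $z$. Omit service for which no load is waiting and charging for which there is no room. Under the export rule, also omit discharge in excess of the service. The copy never has a larger backlog, room or intake than the original. So $V_t(0,0)\le V_t(z)$.

For the upper bound, let $(q_s,u_s)$ be optimal from $(0,0)$. From $z=(q,u)$, follow

$$\tilde q_s=\max\Big\{q_s,\ q+\sum_{i=t+1}^s(a_i-d_{\max})\Big\},\qquad \tilde u_s=\max\{u_s,\ u-(s-t)b_{\max}\}.$$

The second entry of the first maximum is a lower bound on the backlog of every schedule from $z$. It therefore obeys the caps when $V_t(z)$ is finite. The moves are admissible, because an increment of a maximum lies between the increments of its entries.

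The differences $\tilde q_s-q_s$ and $\tilde u_s-u_s$ are nonnegative and nonincreasing. So the new intake is never smaller than the old one, and exceeds it by at most $q+u$ in total. The extra cost is at most $L$. ∎

## APPENDIX B
## PROOF OF LEMMA 2

Call two vectors *compatible* if none of the three forms takes strictly opposite signs on them. If $x$ and $\eta$ are compatible, then $x\in P(x+\eta)$. So (6) gives

$$\gamma(z+\eta,x)\le\gamma(z,x)\qquad(z,\ z+\eta\in Z).$$

Hence $R^+$ is nonincreasing in both coordinates and $R^-$ is nondecreasing in both. Likewise, $R^c$ is nonincreasing in $q$ and nondecreasing in $u$, and $R^s$ has the reverse monotonicity.

Consider a move $x$ with finite saving and $x^qx^u<0$. Write $x=x'+x''$, where $x'$ is the transfer of size $\min\{|x^q|,|x^u|\}$ with the signs of $x$, and $x''$ lies on an axis. These moves are admissible and compatible, with $g_t(x')=0$ and $g_t(x'')=g_t(x)$. By (6), $\gamma(z,x)\le\gamma(z,x')+\gamma(z,x'')$. Therefore

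$$R\le R^++R^-+\max\{R^c,R^s\}.$$

The monotonicity above now gives (7) and (8). It also gives (9), since $R^s(W,B)=0$ and $R^+(W,B)\le R^+(z)\le R(z)$.

Now let $e_t=0$. The term $C_3$ arose only from moves with $x^q>0>x^u$. Take such a move, admissible, and states $z\le z'$ with $z'+x\in Z$. Put

$$v=z'+x-z,\qquad \delta=\min\{x^q,(-v^u)^+\},\qquad x'=(x^q,-\delta),\qquad x''=(0,x^u+\delta).$$

Since $v\ge x$, we have $x'\in P(v)$ and $x''\le0$, and both moves are admissible. The moves $x$, $x'$ and $x''$ all have nonnegative intake, where $c_t$ is linear. Thus $g_t(x)=g_t(x')+g_t(x'')$, and (6) yields

$$\gamma(z',x)\le\gamma(z,x')+\gamma(z',x'').$$

Taking $z'=(W,B)$ gives (9) without $C_3$. Taking the lower state to be $(0,0)$ forces $\delta=0$ and gives (8) without $C_3$. ∎

## APPENDIX C
## PROOF OF LEMMA 3

Use the coordinates $(q,v)$ with $v=q+u$. Since $b_{\max}\ge B$, the battery power limit is redundant. Apart from the caps, the constraints are

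$$0\le q_s\le M,\qquad 0\le v_s-q_s\le B,\qquad a_s-d_{\max}\le q_s-q_{s-1}\le a_s .$$

The bill is $c_s(a_s+v_{s-1}-v_s)$.

Let $z'\preceq z$. Run optimal causal schedules for $V_t^r(z)$ and $V_t^{r'}(z')$ on the same inputs. Form their coordinatewise maximum and minimum, which are again causal. Each constraint above bounds a variable or a difference of two variables, so both new paths satisfy it.

The maximum starts at $z$ and has $q_s\le W_s$ for $s\ge r'$. The minimum starts at $z'$ and has $q_s\le W_s$ for $s\ge r$.

In each slot, the two new increments of $v$ lie between the two old ones and have the same sum. By convexity, the sum of the two bills does not increase. Hence

$$V_t^{r'}(z)+V_t^r(z')\le V_t^r(z)+V_t^{r'}(z').\qquad∎$$

## APPENDIX D
## PROOF OF LEMMA 4

Let $R_t$ denote $R$ for slot $t$ and potential $\phi_t$. For fixed $z$ put $\bar R_t(z)=E\,R_t(z)$. By (5),

$$V_{t-1}^{t+T}=\phi_t-\bar R_t\quad\text{on } Z. \tag{12}$$

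(1) *Corners with no backlog.* If $q_{t-1}=0$, the cap at slot $t-1+T$ holds automatically. So (12) gives

$$\bar R_t(0,u)=\phi_t(0,u)-\phi_{t-1}(0,u).$$

The sum over $t$ is $-\phi_0(0,u)$, which is at most $G_N+L$ by (11). This covers $i=1,3$.

*Corners with full backlog.* Let $u=B$ if $i=2$ and $u=0$ if $i=4$. Put $H_t=E\,h_t(W_t,u)$. Let $x$ range over the family of moves that defines $C_i$, so that $x^q\le0$ and $x^q+x^u\le0$.

From $(W_{t-1},u)$, the controller can reach $(W_t,u)+x$ by serving $a_{t-T}-x^q$ and discharging $x^u$. The saving is

$$c_t(a_t)-c_t(a_{t-T})+\tilde g_t(x).$$

Here $\tilde g_t$ is $g_t$, including its admissible set, with the expiring load $a_{t-T}$ in place of $a_t$. The first difference has mean zero. The recursion (5) therefore gives

$$H_t-H_{t-1}\ge E\max_x\big\{\tilde g_t(x)+h_t(W_t,u)-h_t((W_t,u)+x)\big\}.$$

Since $(W_t,u)+x\preceq(W_t,u)$, Lemma 3 shows that replacing $h_t$ by $\phi_t$ does not increase the right side. The triple $(a_{t-T},c_t,W_t)$ has the same law as $(a_t,c_t,W_{t-1})$, and $\phi_t$ is nonrandom. Hence

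$$H_t-H_{t-1}\ge E\,C_{i,t}.$$

Summing over $t$ bounds the total by $-H_0\le-E\phi_0(W_0,u)\le G_N+L$.

(2) From $z$, follow from slot $t+1$ onward the states of an optimal schedule for $z+(-\delta,\delta)$. The intakes are unchanged. The first service grows by $\delta$, but it is at most $M+a_{\max}\le d_{\max}$. Thus $\phi_t(z)\le\phi_t(z+(-\delta,\delta))$, and $R^s=0$.

(3) Let $(q_s,v_s)$ be optimal from the state with backlog $q+\delta$ and room $u-\delta$, in the coordinates of Appendix C. From $(q,u)$, keep $v_s$ and use

$$\tilde q_s=\min\{q_s,\ q+a_{t+1}+\dots+a_s\}.$$

The intakes are unchanged, the caps hold, and each service lies between $0$ and the original one. Clearly $v_s-\tilde q_s\ge0$, so it remains to check that $v_s-\tilde q_s\le B$.

Under the export rule, $v_s\le q+u+a_{t+1}+\dots+a_s$, which gives this bound. If $T=1$, then $q_s\le a_s$, and so $\tilde q_s=q_s$ for $s>t$. In both cases $\phi_t(q,u)\le\phi_t(q+\delta,u-\delta)$, and $R^c=0$. ∎

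## APPENDIX E
## PROOFS OF THEOREMS 1–3

For every potential $\phi$, every path in $Z$, causal or not, satisfies

$$g_t(x_t)\le R(z_{t-1})+\phi(z_t)-\phi(z_{t-1}). \tag{13}$$

Below, $z_t$ is an optimal clairvoyant path.

*Proof of Theorem 1.* Use $M$, $Z$ and $V_t$ from Algorithm 1. Put $m=\ell-w=T+1-2w$. Since $3w\le T+2$, we have $m\ge w-1\ge0$. Let

$$\mathcal T=\{1\le\tau\le N:\ \tau\bmod\ell\le m\}.$$

Each run of excluded slots has length at most $w-1$ and follows at least $m$ included slots. So $|\mathcal T|\ge N/2$.

For $\tau\in\mathcal T\cup\{0\}$, any later checkpoint is at least $w$ slots away. Hence $V_\tau$ is nonrandom, and maximum-rate service shows that it is finite on $Z$. It is therefore a potential.

Let $A=a_1'+\dots+a_w'$ be a sum of fresh independent copies of the load. Let $\zeta_1,\dots,\zeta_4$ be the corners $(0,0)$, $(A,B)$, $(0,B)$ and $(A,0)$. Let $K_{i,\tau}$ be the expectation of the $i$th corner term for the potential $V_\tau$ and $W=A$. By stationarity, it does not matter which slot supplies the data. We claim that

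$$K_{i,\tau}\le E\big[V_\tau(\zeta_i)-V_{\tau^-}(\zeta_i)\big], \tag{14}$$

where $\tau^-$ is the predecessor of $\tau$ in $\mathcal T\cup\{0\}$.

If $\tau$ is not a checkpoint, then $\tau^-=\tau-1$. By (5), the right side of (14) equals $E\,R(\zeta_i)$, and the claim follows.

If $\tau$ is a checkpoint, then $\tau^-=\tau-w$. We give a schedule for these $w$ slots that starts at $\zeta_i$.

- For $i=1,3$, make the zero move $w-1$ times and then the move attaining $C_i$. The final backlog is at most $a_\tau\le A_\tau$.
- For $i=2,4$, write $\zeta_i=(A,u)$. Serve $a_1',\dots,a_w'$ in turn with the battery idle, and in the last slot add a move $x$ from the family that defines $C_i$. Each intermediate backlog is a sum of $w$ loads, hence at most $M$. The final state $(A_\tau,u)+x$ meets the cap. Serving $a_j'$ in place of the arriving load saves zero on average. Since $(a_w',c_\tau)$ is independent of $A_\tau$, the best $x$ has expected gain $K_{i,\tau}$.

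In both cases $EV_{\tau^-}(\zeta_i)\le EV_\tau(\zeta_i)-K_{i,\tau}$, which is (14).

No checkpoint follows the last element of $\mathcal T$, so the cost-to-go there is at most $0$. Summing (14) and using Lemma 1 gives

$$\sum_{\tau\in\mathcal T}K_{i,\tau}\le-EV_0(\zeta_i)\le G_N^{\rm cp}+L. \tag{15}$$

Now consider the scaled path $z_t/3$. By concavity, $g_t(x_t/3)\ge g_t(x_t)/3$. Since $3w\ge T$,

$$q_{t-1}/3\le\max\{A_{t-1},\,A_{t-1-w},\,A_{t-1-2w}\}\le M .$$

Each of these three sums has the law of $A$ and is independent of the data of slot $t$. Corner terms are nonnegative, so a corner term at their maximum is at most the sum of its values at the three.

Apply (13) and (8) to the scaled path, using the same potential $V_\tau$ in every slot. The potential differences add up to at most $L$, so

$$G_N^*/3\le N\,(K_{1,\tau}+3K_{2,\tau}+K_{3,\tau}+3K_{4,\tau})+L .$$

Averaging over $\tau\in\mathcal T$ and using (15) gives $G_N^*/3\le16(G_N^{\rm cp}+L)+L$. ∎

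*Proof of Theorem 2.* Use the potentials (10). If $B=0$, no transfer is possible. Together with Lemmas 2 and 4, this shows that (8) and (9) hold with $\chi_cC_3$ and $\chi_sC_4$ in place of $C_3$ and $C_4$. Put

$$S_t=C_{1,t}+C_{2,t}+\chi_cC_{3,t}+\chi_sC_{4,t}.$$

By Lemma 4,

$$\sum_tES_t\le(2+\chi_c+\chi_s)(G_N+L). \tag{16}$$

(1) Fix $\tau$ and use $\phi_\tau$ in (13) for every slot. Since $q_{t-1}\le W_{t-1}$ and the market is stationary, (8) gives $G_N^*\le N\,ES_\tau+L$. Average over $\tau=1,\dots,N$ and apply (16).

(2) Use $\phi_t$ in slot $t$. Summing (13), with $\phi_N=0$ and $\phi_0(z_0)=-G_N$, gives

$$G_N^*\le G_N+\sum_tE\big[R_t(z_{t-1})+(\phi_{t-1}-\phi_t)(z_{t-1})\big]. \tag{17}$$

By (12),

$$\phi_{t-1}-\phi_t+\bar R_t=V_{t-1}^{t-1+T}-V_{t-1}^{t+T},$$

and this function is nondecreasing by Lemma 3. For fixed $W$ and $z\le\hat z=(W,B)$, it follows that

$$(\phi_{t-1}-\phi_t)(z)\le(\phi_{t-1}-\phi_t)(\hat z)+\bar R_t(\hat z)-\bar R_t(z).$$

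Bound the last difference by the expectation of (9). The resulting bound does not involve $z$. Substituting $z=z_{t-1}$ and $W=W_{t-1}$ gives

$$E(\phi_{t-1}-\phi_t)(z_{t-1})\le E(\phi_{t-1}-\phi_t)(W_{t-1},B)+E\,C_{2,t}+\chi_cE\,C_{3,t}.$$

All $W_t$ have the same law, so the first terms on the right telescope to $E\phi_0(W_0,B)$. By (11) this is at most $-G_N+L$. By Lemma 4, the other terms sum to at most $(1+\chi_c)(G_N+L)$. Finally, $R_t(z_{t-1})\le S_t$. Inserting these bounds and (16) into (17) proves part (2). ∎

*Proof of Theorem 3.* We may take $a_{\max}$ to be the constant load. Then $W_t=M$, and $V_t^r$ does not depend on $r$. The relations (11), (12) and (17) do not need a fast battery. In particular, $\phi_{t-1}-\phi_t=-\bar R_t$.

A transfer has zero saving, and the admissible moves are now nonrandom. So $R_t^c(z)$ and $R_t^s(z)$ are nonrandom, and each is at most $\bar R_t(z)$. By (7), for every $z\in Z$,

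$$R_t(z)-\bar R_t(z)\le R_t(0,0)+R_t(M,B).$$

Substitute this into (17) and telescope. By (11),

$$G_N^*\le G_N-\phi_0(0,0)-\phi_0(M,B)\le3G_N+2L.\qquad∎$$
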